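# How small can scalar shifts make the spectrum of a product of rotationally invariant non-Hermitian matrices?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the large-$N$ Brown measure of $(\mathbf A_1-\alpha_1)\cdots(\mathbf A_n-\alpha_n)$, where $n\ge2$, the $\mathbf A_j$ are independent rotationally invariant matrices of bounded norm, and the $\alpha_j$ are complex numbers. For $0<t<1$, we bound from below the sum of the log-moduli of the largest fraction $t$ of the eigenvalues. The bound is the single-ring expression, minimized over the shift of each factor separately. It is the exact minimum whenever no factor has an eigenspace of relative dimension at least $1-t$. For $t\le1/2$, it extends from discs to arbitrary compact sets of positive capacity. It follows that the logarithmic capacity of the support is at least the product of the standard deviations of the factors. If each factor is distributed as its negative and has rank greater than $t$, no shift can lower the sum for $t\le1/2$. The threshold $1/2$ is sharp.

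## 1 Introduction

The eigenvalues of a product of large bi-invariant matrices are determined by the singular values of the factors. They fill a single ring [2, 3], and the fraction $t$ lying outside the circle of radius $r$ is given by the Haagerup–Larsen formula [4]
$$S_{\mathbf A\mathbf A^*}(-t)\,S_{\mathbf B\mathbf B^*}(-t)=\frac1{r^2}.\tag{1}$$

Much less is known when the factors are only rotationally invariant, that is, invariant under unitary conjugation. The spectrum is then the solution of matrix-valued fixed-point equations [5, 6]. Bousseyroux and Potters [1] recently used replicas to obtain scalar equations for it and for its boundary. Their three pictures show
$$(\mathbf 1+\mathbf B_1)(\mathbf 1+\mathbf B_2),\qquad \mathbf W_q(\mathbf 1+\sigma\mathbf B),\qquad(\sigma\mathbf 1+\mathbf D)\mathbf E_\tau .$$
In each case, adding a multiple of the identity to a factor turns a ring into another shape, such as a cardioid or a fish. Products of identically distributed shifted bi-invariant matrices are solved rigorously in [7].

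These pictures suggest a question. Can a shift make the spectrum smaller, and how small can it make it? We measure size by the sum of the log-moduli of the largest $tN$ eigenvalues. This is the maximal growth rate of $tN$-dimensional volumes when the product is iterated.

Two earlier results are close to this question. Haagerup and Larsen [4] showed that the spectral radius of a product of two free centered elements is the product of their $L^2$ norms, which concerns the endpoint $t\to0$. Dedieu and Shub [8] bounded the averaged sums of log-moduli from below by sums of Lyapunov exponents, whose large-$N$ limit is again described by (1) [9]. Their theorem requires invariance under multiplication by unitary matrices, which a shift destroys.

In this paper, we compute the minimum over all shifts for general, possibly non-normal, factors. Although the spectrum couples the factors, the minimization decouples, and its value is given by (1). The optimal shift is in general not the mean, and it depends on $t$. We also obtain an isoperimetric inequality for the support and an analogue of Anderson's inequality [10] for symmetric factors.

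The lower bound comes from one irreducible component of the second moment of the characteristic polynomial. Such second moments were computed for bi-invariant matrices in [11]. Our estimate of that component follows an idea from invariant theory: the minimal length along an orbit governs the size of extreme-weight components [12, 13, 14]. We prove the version that we need. The matching upper bound adapts an argument of [4].

All statements concern the Brown measure [15]. We do not address the convergence of the empirical eigenvalue distribution to it. This convergence is known after a suitable vanishing Gaussian perturbation [16], and for all polynomials in GUE or Ginibre matrices [17].

## 2 Main result

We first fix the setting. A *large matrix* is an element $x$ of a tracial von Neumann algebra $(\mathcal M,\tau)$ that is the limit in $*$-distribution of $N\times N$ matrices of bounded norm. Independent Haar conjugations make large matrices $*$-free [18], so a product of $*$-free large matrices is again a large matrix. We write $|x|^2=x^*x$. Ranks and dimensions are measured by $\tau$.

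Let $\Delta$ be the Fuglede–Kadison determinant. The Brown measure $\rho_x$ is defined by
$$V_x(z):=\log\Delta(z-x)=\int\log|z-w|\,d\rho_x(w).$$
Let $\lambda_x(u)$, $0<u<1$, be the decreasing quantile function of $|z|$ under $\rho_x$. The quantity to be minimized is
$$L_t(x)=\int_0^t\log\lambda_x(u)\,du .$$

We now introduce its single-ring counterpart. With $H(t)=-t\log t-(1-t)\log(1-t)$, put
$$f_{x,t}(\alpha,s)=\tau\log\big(|x-\alpha|^2+s^2\big)-(1-t)\log s^2,\qquad \alpha\in\mathbb C,\ s>0,$$
$$\Lambda_t(x)=\tfrac12\inf_{s>0}f_{x,t}(0,s)-\tfrac12H(t),\qquad \Lambda^\circ_t(x)=\inf_{\alpha\in\mathbb C}\Lambda_t(x-\alpha).$$
If $t$ is less than the rank of $x$, the optimal $s$ solves the first equation of (3) below. That equation says $S_{xx^*}(-t)=(1-t)/(ts^2)$. Differentiating in $t$ therefore gives
$$\Lambda_t(x)=-\frac12\int_0^t\log S_{xx^*}(-u)\,du .\tag{2}$$
Thus $\Lambda_t(x)$ is the value of $L_t$ for the bi-invariant matrix with the singular values of $x$.

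**Definition 1.** We say that $x$ is *$t$-regular* if $\ker(x-\alpha)$ has dimension less than $1-t$ for every $\alpha\in\mathbb C$. We say that $x$ is *$t$-centered* if, for some $s>0$,
$$\tau\big[s^2(|x|^2+s^2)^{-1}\big]=1-t,\qquad \tau\big[x(|x|^2+s^2)^{-1}\big]=0.\tag{3}$$

In the notation of [1], these equations are $is\,\mathfrak g_1(is,0)=1-t$ and $\mathfrak g_2(is,0)=0$.

**Lemma 2.**

(a) *If $x$ is $t$-regular, then $f_{x,t}$ has compact sublevel sets and $\Lambda_t^\circ$ is norm-continuous at $x$. At any minimizer $(\alpha,s)$, the element $x-\alpha$ is $t$-centered and $|\alpha|\le\|x\|$.*

(b) *If $t\le1/2$ and $x$ is $t$-centered, then $\Lambda^\circ_t(x)=\Lambda_t(x)$.*

Our main result is the following.

**Result 3.** *Let $a_1,\dots,a_n$ be $*$-free large matrices, with $n\ge2$, and let $0<t<1$. For all $\alpha_1,\dots,\alpha_n\in\mathbb C$,*
$$L_t\big((a_1-\alpha_1)\cdots(a_n-\alpha_n)\big)\ \ge\ \sum_{j=1}^n\Lambda^\circ_t(a_j).\tag{4}$$
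*If every $a_j$ is $t$-regular, equality holds when each $\alpha_j$ comes from a minimizer of $f_{a_j,t}$. In that case,*
$$\min_{\alpha_1,\dots,\alpha_n}L_t\big((a_1-\alpha_1)\cdots(a_n-\alpha_n)\big)=\sum_{j=1}^n\min_{\alpha}\Lambda_t(a_j-\alpha).\tag{5}$$

**Remarks.**

- The condition $n\ge2$ is essential. The $2\times2$ nilpotent Jordan block has $L_t=-\infty$, whereas its $\Lambda_t^\circ$ is finite for $t<1/2$.
- The optimal shift of a factor does not depend on the other factors. For a normal factor, it is the maximum-likelihood location of a planar Student distribution fitted to the eigenvalues, a classical robust estimator [19]. It tends to the mean as $t\to0$.

The quantity $L_t$ compares the spectrum with discs centered at the origin. For $t\le1/2$, any other shape can be used. Let $K\subset\mathbb C$ be compact, with logarithmic capacity $\operatorname{cap}K>0$ and equilibrium measure $\omega_K$. Its Green function is
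$$g_K(z)=\int\log|z-w|\,d\omega_K(w)-\log\operatorname{cap}K .$$
It is nonnegative everywhere and vanishes in the interior of $K$ [20].

**Result 4.** *Let $m=a_1\cdots a_n$ be a product of $n\ge2$ $*$-free large matrices, and let $0<t\le1/2$. For every compact $K$ of positive capacity,*
$$\int g_K\,d\rho_m\ \ge\ \sum_{j=1}^n\Lambda_t^\circ(a_j)-t\log\operatorname{cap}K+t\,g_K(0).\tag{6}$$

**Remarks.**

- The right-hand side is unchanged when the factors are shifted.
- Take $t=1/2$ and let $K$ be a disc shrinking to $z\neq0$. This gives the pointwise bound
$$\log\Delta(z-m)\ge\tfrac12\log|z|+\sum_j\Lambda^\circ_{1/2}(a_j).\tag{7}$$

Equality in Result 3 comes from the next lemma. A product of $t$-centered factors need not have a rotationally invariant spectrum, but on one circle its potential is that of the ring.

**Lemma 5.** *Let $a_1,\dots,a_n$, $n\ge2$, be $*$-free and $t$-centered, with parameters $s_j$ in (3). Set $r=\prod_j\big(s_j\sqrt{t/(1-t)}\big)$. Then*
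$$V_{a_1\cdots a_n}(z)=(1-t)\log r+\sum_j\Lambda_t(a_j)\qquad\text{for }|z|=r.$$
*In particular, $L_t(a_1\cdots a_n)\le\sum_j\Lambda_t(a_j)$.*

The statements of this section are proved in the appendices.

## 3 Applications

### 3.1 Case of symmetric factors

Consider factors satisfying
$$\tau\big(x(x^*x)^k\big)=0\qquad\text{for all }k\ge0.\tag{8}$$
This is the diagonal balance condition of Nica and Speicher [21]. It holds whenever $x$ and $-x$ have the same $*$-distribution.

**Result 6.** *Let $a_1,\dots,a_n$, $n\ge2$, be $*$-free large matrices satisfying (8). Let $0<t\le1/2$ be less than the rank of each factor. Then, for all complex shifts,*
$$L_t\big((a_1-\alpha_1)\cdots(a_n-\alpha_n)\big)\ \ge\ L_t(a_1\cdots a_n)=\sum_j\Lambda_t(a_j).$$

*Proof.* The first equation of (3) has a solution because $t$ is less than the rank. The second follows from (8) by polynomial approximation. By Lemma 2(b) and (4), the left-hand side is at least $\sum_j\Lambda_t(a_j)$ for all shifts, including the zero shifts. Lemma 5 gives the opposite inequality for the zero shifts. ∎

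**Remarks.**

- In other words, the outer half of the shifted spectrum weakly log-majorizes the outer half of the ring (1).
- The threshold $1/2$ is sharp. Let $d_1,d_2$ be free and Hermitian, each with eigenvalues $\pm1$ in equal proportions. Then $d_1d_2$ is unitary, so $L_t(d_1d_2)=0$. But $(1+d_1)d_2$ has rank $1/2$, so its $L_t$ equals $-\infty$ for all $t>1/2$.
- For bi-invariant factors, Result 6 follows simply from subharmonicity in the shifts and invariance under $a_j\mapsto e^{i\theta}a_j$. That invariance is absent for Hermitian or elliptic factors.
- Section 3.1 of [1], where continuous spectra are assumed, predicts a ring when one factor is symmetric and the other has mean zero. In our generality, a zero mean is not enough. If a Hermitian $b$ has eigenvalues $-1$ and $2$ in proportions $2/3$ and $1/3$, then $d_1b$ has eigenspaces of dimension at least $1/6$ at $\pm1$.

### 3.2 Spectral boundaries

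Write $\sigma(x)^2=\tau(x^*x)-|\tau(x)|^2$.

**Result 7.** *Let $m=a_1\cdots a_n$ be a product of $n\ge2$ $*$-free large matrices. Then*
$$\operatorname{cap}(\operatorname{supp}\rho_m)\ge\sigma(a_1)\cdots\sigma(a_n).\tag{9}$$
*More precisely, if $K$ is compact, has positive capacity, and $g_K$ vanishes on $\operatorname{supp}\rho_m$, then*
$$e^{-g_K(0)}\operatorname{cap}K\ge\sigma(a_1)\cdots\sigma(a_n).\tag{10}$$

*Proof.* We may assume that no factor is scalar. Let $x$ be a factor, and take $t$ so small that $4t\|x\|^2<\sigma(x)^2$. Then $x$ is $t$-regular, because an eigenspace of dimension at least $1-t$ would give $\sigma(x)^2\le4t\|x\|^2$.

At a minimizer $(\alpha,s)$, put $y=|x-\alpha|^2$. Equation (3) gives
$$t=\tau\big[y(y+s^2)^{-1}\big]\ge\frac{\sigma(x)^2}{4\|x\|^2+s^2}.$$
By Jensen's inequality, $\tau\log(1+y/s^2)\ge-\log(1-t)$. Hence
$$\frac2t\Lambda_t^\circ(x)\ge\log\frac{ts^2}{1-t}\ge\log\big(\sigma(x)^2-4t\|x\|^2\big).\tag{11}$$
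The left-hand side of (6) is zero. Dividing by $t$ and letting $t\to0$ gives (10). For (9), apply (10) to closed neighborhoods decreasing to the support. Their capacities converge to that of the support [20]. ∎

**Remarks.**

- For bi-invariant factors, the outer boundary is the circle of radius $\prod_j\sigma(a_j)$, so (9) is an equality. In particular, the cardioids of [1] have capacity at least that of the ring from which they are obtained.
- With the operator spectrum in place of the support, (9) is elementary. Indeed, $\|P(m)\|_2\ge\prod_j\sigma(a_j)^{\deg P}$ for every monic polynomial $P$. The support of a Brown measure can, however, be much smaller than the spectrum.
- For invertible factors, (9) applied to $m^{-1}$ bounds the radius of any empty disc centered at $0$ by $1/\prod_j\sigma(a_j^{-1})$. The quantity $\sigma(a^{-1})^2$ is the one appearing in the type 2 boundary equation of [1].

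## 4 Examples

### 4.1 Product by an elliptic matrix

Let $d$ be distributed as $d_1$ above. Let $e$ be an elliptic element of any parameter, $*$-free from $d$, with $\tau(e^*e)=1$.

**Result 8.** *For all $\alpha,\beta\in\mathbb C$ and $0<t\le1/2$,*
$$L_t\big((\alpha+d)(\beta+e)\big)\ge\frac12\int_0^t\log(1-u)\,du,$$
*with equality for $\alpha=\beta=0$. The support of the Brown measure has capacity at least $1$.*

*Proof.* Both $d$ and $e$ are symmetric, $S_{dd^*}=1$, and $S_{ee^*}(-u)=1/(1-u)$. Apply Results 6 and 7. ∎

The right-hand side is the value of $L_t$ for the circular law. This bounds the whole family of spectra illustrated in Figure 3 of [1].

### 4.2 Shrinking the fish

Let $w_q$ be the limit of Wishart matrices with aspect ratio $0<q\le1$. Its mean is $1$.

**Result 9.** *For $0<t<1$, the function $f_{w_q,t}$ has a unique minimizer. It has $\alpha=1-qt$, and*
$$\Lambda_t^\circ(w_q)=\frac12\int_0^t\log\big(q(1-u)(1-qu)\big)\,du .$$

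*Proof.* A minimizer exists by Lemma 2(a). Its $\alpha$ is real, since otherwise replacing $(\alpha,s^2)$ by $(\Re\alpha,\,s^2+(\Im\alpha)^2)$ would lower $f_{w_q,t}$.

Equations (3) then say that the Stieltjes transform satisfies $\mathfrak g(\alpha+is)=-iy$, where $y=(1-t)/s$. The Marchenko–Pastur equation $z=1/\mathfrak g+1/(1-q\mathfrak g)$ gives
$$\alpha=\frac1{1+q^2y^2},\qquad t=\frac{qy^2}{1+q^2y^2}.$$
Thus $\alpha=1-qt$ and $ts^2/(1-t)=q(1-t)(1-qt)$. The derivative of $2\Lambda_t^\circ$ in $t$ is $\log(ts^2/(1-t))$. Finally, $\Lambda_t^\circ\to0$ as $t\to0$, by (2) and (11). ∎

**Remarks.**

- For a circular element $c$, the function $f_{c,t}(\cdot,s)$ is radial and subharmonic, so the zero shift is optimal. Among all shifts of the two factors of the fish $w_q(1+\sigma c)$, the product $(w_q-1+qt)\,\sigma c$ therefore minimizes $L_t$.
- Neither factor needs any symmetry. For two free Wishart elements,
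$$\min_{\alpha,\beta\in\mathbb C}L_t\big((w_q-\alpha)(w_{q'}-\beta)\big)=\int_0^t\log\Big((1-u)\sqrt{qq'(1-qu)(1-q'u)}\Big)du .$$

### 4.3 Two coins

Free copies $d_1,d_2$ can be realized as $2\times2$ reflections with $\operatorname{Tr}d_1d_2=2\cos\varphi$, where $\varphi$ is uniform. For $m=(\alpha+d_1)(\beta+d_2)$ and $\delta=(1-\alpha^2)(1-\beta^2)$, this gives
$$V_m(z)=\tfrac12\log|z|+\tfrac12\,g_{[-2,2]}\big(z+\delta/z-2\alpha\beta\big).$$
Since $\Lambda^\circ_{1/2}(d_j)=0$, the bound (7) is attained for every shift.

**Remarks.**

- For $\alpha,\beta\in(-1,1)$, the Green function above vanishes on $|z|=\sqrt\delta$, so $L_{1/2}(m)=0$. The shifts giving equality in (4) are thus not always unique. We do not classify them.
- Let $a,b\ge0$ be free, and suppose that their free multiplicative convolution is supported in $[\lambda_-,\lambda_+]\subset(0,\infty)$. Then (10) reads
$$\sqrt{\lambda_+}-\sqrt{\lambda_-}\ge2\sqrt{\sigma(a)\sigma(b)}.$$
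This is an equality for $a=\alpha+d_1$, $b=\alpha+d_2$ and $\lambda_\pm=(\alpha\pm1)^2$, where $\alpha>1$.

## A Appendices

### A.1 Reminder on Brown measures and exterior powers

We use the following facts from [15]. The determinant $\Delta$ is multiplicative, and it factorizes over the diagonal blocks of a triangular matrix. The measure $\rho_{x^k}$ is the image of $\rho_x$ under $w\mapsto w^k$, also for $k=-1$ when $x$ is invertible. Moreover, $\int w\,d\rho_x=\tau(x)$ and $\int|w|^2d\rho_x\le\tau(x^*x)$.

The average of $V_x$ over $|z|=r$ is $\int_0^1\log\max(\lambda_x(u),r)\,du$. Hence
$$L_t(x)=\inf_{r>0}\Big[\int_0^{2\pi}V_x(re^{i\theta})\frac{d\theta}{2\pi}-(1-t)\log r\Big]=\inf_{r>0}\Big[\int\log^+\frac{|w|}r\,d\rho_x+t\log r\Big].\tag{12}$$
Since $V_x(z)$ is the decreasing limit of $\frac12\tau\log(|x-z|^2+s^2)$ as $s\downarrow0$, the function $L_t$ is upper semicontinuous in norm.

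**Lemma 10.** *Let $\mathbf X_N,\mathbf Y_N$ be matrices of bounded norm converging to $x,y$, taken $*$-free. Let $\mathbf M=\mathbf X_N\mathbf U\mathbf Y_N\mathbf U^*$ with $\mathbf U$ Haar unitary. For $z\in\mathbb C$ and $s>0$,*
$$\frac1N\log\mathbb E\det\big(|\mathbf M-z|^2+s^2\big)\longrightarrow\tau\log\big(|xy-z|^2+s^2\big).$$
*In particular, $\limsup\frac1{2N}\log\mathbb E|\det(z-\mathbf M)|^2\le V_{xy}(z)$ for every $z$.*

*Proof.* The function $\phi(\mathbf U)=\log\det(|\mathbf M-z|^2+s^2)$ is $O(\sqrt N)$-Lipschitz in the Hilbert–Schmidt norm. Haar measure satisfies a logarithmic Sobolev inequality with constant $O(1/N)$ [22]. Herbst's argument then gives $\log\mathbb Ee^\phi=\mathbb E\phi+O(1)$. Asymptotic freeness identifies the limit of $\mathbb E\phi/N$. ∎

We next recall the Lefschetz decomposition [23]. In the exterior algebra on $e_1,\dots,e_N,\bar e_1,\dots,\bar e_N$, let $\mathcal F_k$ be the space with orthonormal basis
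$$e_{i_1}\bar e_{j_1}\cdots e_{i_k}\bar e_{j_k},\qquad i_1<\dots<i_k,\quad j_1<\dots<j_k .$$
We identify it with $\operatorname{End}(\wedge^k\mathbb C^N)$, equipped with the Hilbert–Schmidt norm and the conjugation action $T\mapsto T^{\mathbf U}$ of $U(N)$. Then
$$\Psi_{\mathbf X}:=\exp\Big(\sum_{i,j}X_{ij}e_i\bar e_j\Big)=\sum_k\wedge^k\mathbf X,\qquad\|\Psi_{\mathbf X}\|^2=\det(1+\mathbf X^*\mathbf X).$$
Let $\mathsf L$ be multiplication by $\sum_ie_i\bar e_i$, so that
$$\Psi_{\mathbf X+\alpha}=e^{\alpha\mathsf L}\Psi_{\mathbf X}.\tag{13}$$
The primitive spaces $\mathcal P_i=\mathcal F_i\cap\ker\mathsf L^*$ satisfy
$$\mathcal F_k=\bigoplus_{i\le\min(k,N-k)}\mathsf L^{k-i}\mathcal P_i,\qquad \mathsf L^*\mathsf L^dv=d(N-2i-d+1)\,\mathsf L^{d-1}v\quad(v\in\mathcal P_i).\tag{14}$$
The sum is orthogonal, and each summand is stable under taking adjoints. By Pieri's rule, $\mathsf L^{k-i}\mathcal P_i\simeq\mathcal P_i$ is irreducible, with highest weight $(1^i,0^{N-2i},(-1)^i)$.

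Let $\Pi$ be the orthogonal projection of $\mathcal F_k$ onto $\mathcal P_k$. It annihilates the range of $\mathsf L$. By (13), the primitive part $\Pi\wedge^k\mathbf X$ is therefore unchanged when $\mathbf X$ is shifted.

### A.2 Proof of Lemma 2

(a) There are $\delta,\eta>0$ such that
$$\tau\big(1_{[0,\delta]}(|x'-\alpha|)\big)\le1-t-\eta\qquad\text{for all }\alpha\in\mathbb C\text{ and }\|x'-x\|\le\delta .$$
Near each $\alpha$, this follows from regularity, because singular values are $1$-Lipschitz in norm. It is trivial for large $\alpha$, and compactness makes the constants uniform. Consequently,
$$f_{x',t}(\alpha,s)\ge-\eta\log s^2+(t+\eta)\log\delta^2 .$$
We also have $f_{x',t}\ge t\log s^2$, and $f_{x',t}\ge2t\log(|\alpha|-\|x'\|)$ for $|\alpha|>\|x'\|$. The sublevel sets are thus compact, uniformly in $x'$, which also gives continuity.

The critical point equations are (3) for $x-\alpha$. The second one reads $\alpha=\tau(xR)/\tau(R)$ with $R=(|x-\alpha|^2+s^2)^{-1}>0$, so $|\alpha|\le\|x\|$.

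(b) Rescale $x$ so that (3) holds with parameter $1$. For any $(\alpha,s)$, set
$$J=\begin{pmatrix}x\\1\end{pmatrix}(1+x^*x)^{-1/2},\qquad\Gamma=\begin{pmatrix}1&-\alpha\\-\bar\alpha&|\alpha|^2+s^2\end{pmatrix}.$$
Then $J^*J=1$, and (3) says that $(\mathrm{id}\otimes\tau)(JJ^*)=\operatorname{diag}(t,1-t)$. The compressions by $J$ of the two eigenprojections of $\Gamma$ sum to $1$, so they commute. Concavity of the logarithm therefore gives $\log(J^*\Gamma J)\ge J^*(\log\Gamma)J$. Taking traces and using the multiplicativity of $\Delta$,
$$\tau\log(|x-\alpha|^2+s^2)-\tau\log(|x|^2+1)\ge t\log\det\Gamma+(1-2t)(\log\Gamma)_{22}.$$
Here $\det\Gamma=s^2$, and $(\log\Gamma)_{22}\ge-\log(\Gamma^{-1})_{22}=\log s^2$ by Jensen's inequality. Since $1-2t\ge0$, the right-hand side is at least $(1-t)\log s^2$. Thus $f_{x,t}(\alpha,s)\ge f_{x,t}(0,1)$. ∎

We record one more observation. If $x$ has an eigenspace of dimension greater than $1-t$, then letting $s\to0$ shows that $\Lambda^\circ_t(x)=-\infty$. Also, $2\Lambda^\circ_t+H(t)$ is concave in $t$, as an infimum of affine functions. Hence
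$$\Lambda_t^\circ(x)>-\infty\ \Longrightarrow\ x\text{ is }u\text{-regular for all }u<t,\ \text{ and }\ \liminf_{u\uparrow t}\Lambda_u^\circ(x)\ge\Lambda_t^\circ(x).\tag{15}$$

### A.3 Size of the primitive part

Shift invariance gives $\|\Pi\wedge^k\mathbf X\|\le\min_\alpha\|\wedge^k(\mathbf X-\alpha)\|$. We show that nothing is lost on the exponential scale, once $o(N)$ rows and columns are added.

**Lemma 11.** *Let $t<1/2$ and let $x$ be a $t$-regular large matrix. Put $k=\lfloor tN\rfloor$ and $p=\lceil N^{2/3}\rceil$. There are matrices $\mathbf X_N$ of size $N+p$ and bounded norm, converging to $x$, such that*
$$\liminf_{N\to\infty}\frac1N\log\|\Pi\wedge^k\mathbf X_N\|^2\ge2\Lambda_t^\circ(x)+H(t).$$

*Proof.* Let $\mathbf A_N\to x$ have size $N$ and bounded norm. The functions $f_N=f_{\mathbf A_N,k/N}$ converge locally uniformly to $f_{x,t}$. By Lemma 2(a), for large $N$ they have local minimizers $(\alpha_N,s_N)$ in a fixed compact set, with
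$$f_N(\alpha_N,s_N)\to2\Lambda_t^\circ(x)+H(t).$$
Set $\mathbf C=(\mathbf A_N-\alpha_N)/s_N$ and $Z=\det(1+\mathbf C^*\mathbf C)$. The critical point equations are
$$\operatorname{Tr}\mathbf C^*\mathbf C(1+\mathbf C^*\mathbf C)^{-1}=k,\qquad\operatorname{Tr}\mathbf C(1+\mathbf C^*\mathbf C)^{-1}=0.\tag{16}$$

*Step 1: degree $k$ carries enough weight.* The numbers $\|\wedge^l\mathbf C\|^2/Z$, $0\le l\le N$, form the law of a sum of $N$ independent Bernoulli variables. By (16), its mean is $k$. When such a sum has an integer mean, the mean is a mode [24]. Its variance is at most $N/4$, so Chebyshev's inequality gives
$$\|\wedge^k\mathbf C\|^2\ge\frac Z{4\sqrt N}.\tag{17}$$

*Step 2: this weight is nearly primitive.* By (13) and the second equation of (16),
$$\|\mathsf L\Psi_{\mathbf C}\|^2=\partial_\alpha\partial_{\bar\alpha}\det\big(1+|\mathbf C+\alpha|^2\big)\Big|_{\alpha=0}=Z\operatorname{Tr}\big[(1+\mathbf C^*\mathbf C)^{-1}(1+\mathbf C\mathbf C^*)^{-1}\big]\le NZ .$$
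Write $\wedge^k\mathbf C=\sum_d\psi_d$, with $\psi_d\in\mathsf L^d\mathcal P_{k-d}$. By (14),
$$\sum_d(d+1)(N-2k+d)\|\psi_d\|^2=\|\mathsf L\wedge^k\mathbf C\|^2\le NZ .$$
Therefore $\sum_{d>p}\|\psi_d\|^2=O(N^{-2/3})Z$. Comparing with (17), for large $N$ there is $d\le p$ such that
$$\|\psi_d\|^2\ge\frac Z{8\sqrt N(p+1)}.\tag{18}$$

*Step 3: extra coordinates make it primitive.* Write $\psi_d=\mathsf L^dv$ with $v\in\mathcal P_{k-d}$, and put $h=N-2(k-d)$. Add $p$ coordinates, with their own operator $\mathsf L_0$. The Lefschetz operator in dimension $N+p$ is $\mathsf L+\mathsf L_0$.

For $0\le l\le d$, let $u_l$ be the unit vector along $\mathsf L^{d-l}v\otimes\mathsf L_0^l1$. These vectors are orthonormal. By (14), the vector $\xi=\sum_l\xi_lu_l$ is primitive if
$$\xi_l\sqrt{(d-l)(h-d+l+1)}+\xi_{l+1}\sqrt{(l+1)(p-l)}=0,\qquad0\le l<d .$$
Since $d\le p$, there is a solution with $\xi_0=1$. It satisfies $|\xi_{l+1}|\le N|\xi_l|$, so $\|\xi\|^2\le(p+1)N^{2p}=e^{o(N)}$.

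The vector $\wedge^k(\mathbf C\oplus0_p)=\wedge^k\mathbf C\otimes1$ is orthogonal to $u_l$ for $l\ge1$. Its scalar product with $\xi$ is thus $\|\psi_d\|$. By (18),
$$\|\Pi\wedge^k(\mathbf C\oplus0_p)\|^2\ge Ze^{-o(N)}.$$

Finally, take $\mathbf X_N=\mathbf A_N\oplus\alpha_N1_p=\alpha_N+s_N(\mathbf C\oplus0_p)$. These matrices converge to $x$. By shift invariance,
$$\|\Pi\wedge^k\mathbf X_N\|^2\ge s_N^{2k}Ze^{-o(N)}=\exp\big(Nf_N(\alpha_N,s_N)-o(N)\big).\qquad∎$$

### A.4 Proof of Result 4

First let $t<1/2$, and let $x,y$ be $*$-free $t$-regular large matrices. Take $\mathbf X,\mathbf Y$ from Lemma 11 and rename their common size $N$, so that still $k/N\to t$. Put $\mathbf M=\mathbf X\mathbf U\mathbf Y\mathbf U^*$.

**Two factors.** We have
$$\det(z-\mathbf M)=\sum_{l=0}^N(-1)^lz^{N-l}\operatorname{Tr}\big[\wedge^l\mathbf X\,(\wedge^l\mathbf Y)^{\mathbf U}\big].$$
As a function of $\mathbf U$, the $l$-th trace is a matrix coefficient of $\mathcal F_l$. By (14), it has no component of type $\mathcal P_k$ unless $k\le l\le N-k$. For $l=k$, that component is
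$$\chi(\mathbf U)=\operatorname{Tr}\big[(\Pi\wedge^k\mathbf X)(\Pi\wedge^k\mathbf Y)^{\mathbf U}\big].$$
Schur's orthogonality relations give
$$\|\chi\|_{L^2}^2=\frac{\|\Pi\wedge^k\mathbf X\|^2\,\|\Pi\wedge^k\mathbf Y\|^2}{\dim\mathcal P_k}.$$
Since $\dim\mathcal P_k\le\binom Nk^2=e^{2NH(t)+o(N)}$, Lemma 11 yields
$$\liminf\frac1N\log\|\chi\|_{L^2}\ge\Lambda_t^\circ(x)+\Lambda_t^\circ(y).\tag{19}$$

Define the polynomial
$$Q(z)=\mathbb E\big[\det(z-\mathbf M)\,\overline{\chi(\mathbf U)}\big]\big/\|\chi\|_{L^2}.$$
By orthogonality, it has the form $Q(z)=\pm\|\chi\|_{L^2}\,z^k\prod_{i=1}^{N-2k}(z-z_i)$. Since $g_K(z_i)\ge0$,
$$\int\log|Q|\,d\omega_K\ge\log\|\chi\|_{L^2}+k\,g_K(0)+(N-k)\log\operatorname{cap}K.\tag{20}$$

On the other hand, $|Q(z)|^2\le\mathbb E|\det(z-\mathbf M)|^2$ by Cauchy–Schwarz. So $\frac1N\log|Q|$ is uniformly bounded above on $K$. By Lemma 10, its upper limit is at most $V_{xy}$ at every point. The reverse Fatou lemma and Fubini's theorem give
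$$\limsup\frac1N\int\log|Q|\,d\omega_K\le\int V_{xy}\,d\omega_K=\int g_K\,d\rho_{xy}+\log\operatorname{cap}K .$$
Together with (19) and (20), this is (6) for $xy$.

**Superadditivity.** Fix $\gamma\in\mathbb C$. By (13), the difference $\wedge^k(\mathbf M-\gamma)-\wedge^k\mathbf M$ is linear in the $\wedge^l\mathbf M$ with $l<k$. The component of type $\mathcal P_k$ of $\mathbf U\mapsto\wedge^k(\mathbf M-\gamma)$ is therefore $\wedge^k\mathbf X\,(\Pi\wedge^k\mathbf Y)^{\mathbf U}$. Schur's lemma on $\wedge^k\mathbb C^N$ computes its norm, and we get
$$s^{-2(N-k)}\,\mathbb E\det\big(|\mathbf M-\gamma|^2+s^2\big)\ge\mathbb E\|\wedge^k(\mathbf M-\gamma)\|^2\ge\binom Nk^{-1}\|\wedge^k\mathbf X\|^2\,\|\Pi\wedge^k\mathbf Y\|^2 .$$
Use $\|\wedge^k\mathbf X\|\ge\|\Pi\wedge^k\mathbf X\|$, apply Lemmas 10 and 11, and take the infimum over $(\gamma,s)$. This gives
$$\Lambda_t^\circ(xy)\ge\Lambda_t^\circ(x)+\Lambda_t^\circ(y).\tag{21}$$

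**General case.** Let $t\le1/2$. We may assume that every $\Lambda_t^\circ(a_j)$ is finite. By (15), (21) and induction, the partial products are $u$-regular for all $u<t$, and
$$\Lambda_u^\circ(a_2\cdots a_n)\ge\sum_{j\ge2}\Lambda_u^\circ(a_j).$$
Apply the two-factor inequality at level $u$ to $a_1$ and $a_2\cdots a_n$. Then let $u\uparrow t$, using (15). ∎

### A.5 Proof of Lemma 5

Put $c_j=a_j/s_j$, $D=\operatorname{diag}(c_1,\dots,c_n)$ and $\kappa=\sqrt{t/(1-t)}$. On matrices over $\mathcal M$, let $\operatorname{Det}$ be the determinant associated with $\operatorname{Tr}\otimes\tau$, and let $E=\mathrm{id}\otimes\tau$.

Let $W^*$ be the cyclic shift with entries at $(j,j+1)$, multiplied by a phase. Given $\theta$, Gaussian elimination in $\kappa+DW^*$ shows that, for a suitable phase,
$$\operatorname{Det}(D+\kappa W)=\Delta\big(\kappa^ne^{i\theta}-c_1\cdots c_n\big).\tag{22}$$
Define
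$$X=\begin{pmatrix}0&D\\-D^*&0\end{pmatrix},\qquad B=\begin{pmatrix}0&W\\-W^*&0\end{pmatrix},\qquad Y=\frac{(1-X)^{-1}-(1-t)}{\sqrt{t(1-t)}} .$$
The matrix $X$ is skew-adjoint, and $(1-X)^{-1}=(1+X)(1-X^2)^{-1}$. Equations (3) therefore give
$$E(Y)=0,\qquad E(Y^*Y)=1 .$$
Since $(1-X)Y=\kappa+X/\kappa$ and $B^2=-1$, we have
$$(1-X)(1-YB)=-(X+\kappa B)(1+B/\kappa).\tag{23}$$

We claim that $T=YB$ satisfies $\operatorname{Det}(1-T)=1$. Write $Y=\sum_jY_j$, where $Y_j$ is the block on coordinates $j$ and $n+j$. Its entries lie in the von Neumann algebra generated by $a_j$. The elements $Y_jB$ are thus centered and $*$-free over $M_{2n}(\mathbb C)$.

Because $n\ge2$, the diagonal of $W$ vanishes, so $Y_jBY_j=0$. Hence $T^k$ is a sum of alternating centered words. For $k\ge1$, freeness gives $E(T^k)=0$ and, by induction,
$$E(T^{*k}T^k)=\sum_jB^*E\big[Y_j^*\,E(T^{*(k-1)}T^{k-1})\,Y_j\big]B=1 .$$
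It follows that $\int|w|^{2k}d\rho_T\le1$ and $\int w^kd\rho_T=0$ for all $k\ge1$. So $\rho_T$ is supported in the closed unit disc, and
$$\int\log|1-\zeta w|\,d\rho_T(w)=0\qquad(0<\zeta<1).$$
At $\zeta=1$, the integral is nonnegative by upper semicontinuity. It is nonpositive because $|1-w|\le\frac2{1+\zeta}|1-\zeta w|$ on the disc. This proves the claim.

Now take determinants in (23), using $|1+B/\kappa|^2=1/t$:
$$2\log\operatorname{Det}(D+\kappa W)=\sum_j\big[\tau\log(1+|c_j|^2)+\log t\big].$$
By (22), after undoing the scaling, we obtain for $|z|=r$
$$2V_{a_1\cdots a_n}(z)=\sum_j\big[\tau\log(|a_j|^2+s_j^2)+\log t\big]=\sum_j\big[2\Lambda_t(a_j)+(1-t)\log(\kappa^2s_j^2)\big].$$
The last equality holds because $f_{a_j,t}(0,s)$ is convex in $\log s$ and critical at $s_j$. This is the stated formula. The bound on $L_t$ follows from (12). ∎

### A.6 Proof of the main result

Since $\Lambda_t^\circ$ is shift invariant, it suffices to prove (4) for $m=a_1\cdots a_n$.

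**First case: $t\le1/2$.** Apply Result 4 to the discs $|z|\le r$, and use (12).

**Second case: $t>1/2$.** Suppose first that the factors are invertible and that their inverses are large matrices. Let $x$ be a factor. Given $\gamma\in\mathbb C$ and $v>0$, put
$$R=|\gamma|^2+v^2,\qquad\alpha=\bar\gamma/R,\qquad s=v/R .$$
Then $x^*(|x^{-1}-\gamma|^2+v^2)x=R\,(|x-\alpha|^2+s^2)$. Taking determinants,
$$2\log\Delta(x)+f_{x^{-1},1-t}(\gamma,v)=f_{x,t}(\alpha,s)+(2t-1)\log\frac R{v^2}\ge f_{x,t}(\alpha,s).$$
Since $H(1-t)=H(t)$, we obtain $\log\Delta(x)+\Lambda^\circ_{1-t}(x^{-1})\ge\Lambda_t^\circ(x)$. The first case, applied to $m^{-1}$, now gives
$$L_t(m)=\log\Delta(m)+L_{1-t}(m^{-1})\ge\sum_j\Lambda_t^\circ(a_j).$$

For general factors, we may assume $t$-regularity. Indeed, $L_u\to L_t$ as $u\uparrow t$, and (15) applies unless the right-hand side of (4) is $-\infty$.

Write the matrices converging to $a_j$ in polar form, and pass to a subsequence along which the unitary and positive parts converge jointly. This realizes $a_j=v_jh_j$, with $v_j$ unitary, $h_j\ge0$, and the pairs $(v_j,h_j)$ $*$-free. The preceding argument applies to the factors $v_j(h_j+\varepsilon)$. As $\varepsilon\to0$, the upper semicontinuity of $L_t$ and the continuity in Lemma 2(a) give (4).

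**Equality.** Let every $a_j$ be $t$-regular, and let $(\alpha_j,s_j)$ minimize $f_{a_j,t}$. By Lemma 2(a), each $a_j-\alpha_j$ is $t$-centered. Lemma 5 gives
$$L_t\big((a_1-\alpha_1)\cdots(a_n-\alpha_n)\big)\le\sum_j\Lambda_t(a_j-\alpha_j)=\sum_j\Lambda_t^\circ(a_j).$$
Together with (4), this proves (5). ∎
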